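# Dynamic treatment regimes: a short proof of validity for the adaptive confidence interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic treatment regime chooses each of a patient's treatments in the light of what has been observed so far. When a regime is fitted by $Q$-learning, the estimated first stage coefficients are nonregular and the ordinary bootstrap can fail. Laber, Lizotte, Qian, Pelham and Murphy showed that the estimation error lies between two regular bounds that can be bootstrapped consistently. These bounds yield their adaptive confidence interval (ACI). We give a short proof of their result. One expansion covers fixed sampling, local alternatives and the bootstrap together. It requires laws of large numbers for individual functions and central limit theorems for a single mean vector, and no Donsker theory. We also show by example that a moment condition on the local alternatives, used in the original proof but missing from the original statement, cannot be omitted.

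## 1 Introduction

Care for a chronic illness involves a series of decisions, each informed by the patient's response to earlier ones. A dynamic treatment regime (DTR) records such a strategy as one rule for each decision. It is optimal if no other regime gives a better mean outcome (Murphy, 2003; Robins, 2004).

Inference for an optimal DTR is difficult because the merit of an early treatment is defined through a maximum over later treatments. When the later treatments are tied for part of the population, the resulting parameters are not differentiable functionals of the generative distribution, and they have no regular estimator (Robins, 2004; Hirano and Porter, 2012). Laber et al. (2014), hereafter LLQPM, responded by bootstrapping upper and lower bounds on the estimation error. Their main result consists of the limit laws of the error and its bounds (their Theorem 4.1), bootstrap consistency (Theorem 4.2), and the resulting coverage (Corollary 4.3). We use the numbering of the arXiv version.

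The purpose of this paper is to prove all of these statements more simply. The proof rests on one observation: moving a vector $u$ by less than $\delta$ cannot change a nonzero sign of $h^\top u$ unless $h$ lies in the wedge
$$0<|h^\top u|\le\delta\|h\|.$$
These wedges decrease to the empty set as $\delta\downarrow0$. We use the observation once to obtain the only uniform law of large numbers that is needed, and once more to remove the pretest from the bounds. Up to a negligible error, the bounds are then a fixed Lipschitz function of one normalized sample mean. The same function appears under the bootstrap.

Section 2 reviews earlier work and $Q$-learning. Section 3 defines the ACI, states the results, and explains the one correction that the original assumptions need. Section 4 concludes. Complete proofs are in the Appendix.

## 2 Review of methods for inference in dynamic treatment regimes

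Remedies for nonregularity either modify the estimator or modify the interval. Thresholding is of the first kind (Chakraborty et al., 2010). The second kind includes projection intervals (Robins, 2004), the $m$-out-of-$n$ bootstrap (Chakraborty et al., 2013), and the method of bounds. Laber and Murphy (2011) developed the method of bounds for classification error, and it has since been used for single stage decisions (Laber and Qian, 2018) and survey data (Gao and Yang, 2023).

A general theory is available for directionally differentiable functionals (Dümbgen, 1993; Fang and Santos, 2019). It explains the form of the limit law of the error. Applying it to the ACI would still require showing that the data-dependent supremum in the bounds converges, which is the main task here.

The only earlier proof of the result that we know is that of LLQPM. It takes an auxiliary theorem and eight lemmas, involving six classes of functions. It uses Donsker theorems under fixed sampling, contiguous sampling and resampling, together with continuous mapping theorems in $\ell^\infty$. The proof below takes two lemmas and one expansion, and all weak convergence in it is finite dimensional.

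Several ingredients are borrowed. The decomposition of the error and the process (3) are due to LLQPM. Our treatment of the pretest is a fixed-width version of the dominated convergence argument in their Lemmas B.9 and B.10. Regarding the bootstrap as sampling from a nearby population is standard (Bickel and Freedman, 1981; Beran, 1997). The uniform law of large numbers for half-spaces is classical, as are proofs of such laws by compactness and reduction of dimension (see Wolfowitz, 1954; Ranga Rao, 1962; Elker et al., 1979); we prove the version that we use. Our contribution is the reduction of the whole result to these elementary facts.

### 2.1 $Q$-learning

The data are $n$ independent trajectories with common law $P$. At stage $t=1,2$ a trajectory contains feature vectors $H_t=(H_{t,0},H_{t,1})$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t$. Pairs of vectors are stacked as columns. LLQPM take $Y_1\equiv0$ in their main text and allow general $Y_1$ in their appendix; we allow general $Y_1$.

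The working model at stage $t$ is $B_t^\top\beta_t$, where $B_t=(H_{t,0},A_tH_{t,1})$ and $\beta_t=(\beta_{t,0},\beta_{t,1})$. We abbreviate $H=H_{2,1}$ and $\theta=\beta_{2,1}\in\mathbb R^d$. The predicted outcome under the better second treatment is
$$\widetilde Y(\beta_2)=Y_1+H_{2,0}^\top\beta_{2,0}+[H^\top\theta]_+ .$$

For a probability measure $\rho$, let $\rho f$ be the integral of $f$ over trajectories, with any estimated coefficients in $f$ held fixed. $Q$-learning applied to $\rho$ gives
$$\Sigma_t(\rho)=\rho B_tB_t^\top,\qquad \beta_2(\rho)=\Sigma_2(\rho)^{-1}\rho B_2Y_2,\qquad \beta_1(\rho)=\Sigma_1(\rho)^{-1}\rho B_1\widetilde Y(\beta_2(\rho)).$$
Write $\Sigma_t=\Sigma_t(P)$, $\beta_t^*=\beta_t(P)$ and $\theta^*=\theta(P)$. The estimator is $\hat\beta_t=\beta_t(\mathbb P_n)$, where $\mathbb P_n$ is the empirical measure. Define $g=(g_1,g_2)$ by
$$g_1=B_1\{\widetilde Y(\beta_2^*)-B_1^\top\beta_1^*\},\qquad g_2=B_2(Y_2-B_2^\top\beta_2^*),$$
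so that $Pg=0$. The standing assumptions are those of LLQPM.

**(A1)** $P\|H_2\|^2\|B_1\|^2$ and $PY_2^2\|B_2\|^2$ are finite.

**(A2)** $\Sigma_1$, $\Sigma_2$ and $\Gamma=\operatorname{Cov}(g)$ exist and are positive definite.

All of the nonsmoothness enters through the increment
$$\Delta(x,\gamma)=[H^\top(x+\gamma)]_+-[H^\top\gamma]_+,\qquad x,\gamma\in\mathbb R^d,$$
which satisfies
$$|\Delta(x,\gamma)|\le\|H\|\,\|x\|,\qquad |\Delta(x,\gamma)-\Delta(x',\gamma')|\le\|H\|\big(\|x-x'\|+2\|\gamma-\gamma'\|\big).\tag{1}$$

## 3 Confidence intervals

### 3.1 The adaptive confidence interval

We define the bounds for a population $\nu_n$ and the empirical measure $\mu_n$ of $n$ independent draws from it. There are three settings.

| Setting | Population $\nu_n$ | Sample $\mu_n$ |
|---|---|---|
| fixed | $P$ | $\mathbb P_n$ |
| local | $P_n$, as in (A3) below | $\mathbb P_n$ |
| bootstrap | $\mathbb P_n$, with data drawn from $P$ | the bootstrap empirical measure $\mathbb P_n^{(b)}$ |

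Bars denote population quantities and checks denote sample quantities. Thus $\bar\beta_t=\beta_t(\nu_n)$, $\check\beta_t=\beta_t(\mu_n)$ and $\check\Sigma_t=\Sigma_t(\mu_n)$. Put
$$\mathbb V_n=\sqrt n(\check\theta-\bar\theta),\qquad \mathbb U_n=\sqrt n\big([H^\top\check\theta]_+-[H^\top\bar\theta]_+\big)=\Delta(\mathbb V_n,\sqrt n\,\bar\theta).$$
The smooth part $\mathbb S_n$ of the error is defined by
$$\sqrt n(\check\beta_1-\bar\beta_1)=\mathbb S_n+\check\Sigma_1^{-1}\mu_nB_1\mathbb U_n.\tag{2}$$

Let $\check g_2=B_2(Y_2-B_2^\top\check\beta_2)$, and let $\check\Omega$ be the $\theta$-block of the sandwich matrix $\check\Sigma_2^{-1}(\mu_n\check g_2\check g_2^\top)\check\Sigma_2^{-1}$. The pretest compares
$$T=\frac{n(H^\top\check\theta)^2}{H^\top\check\Omega H}\qquad(T=0\text{ if }H=0)$$
with a threshold $\lambda_n$. Fix a vector $c$ and define
$$\mathcal B_n(\gamma)=c^\top\mathbb S_n+c^\top\check\Sigma_1^{-1}\mu_nB_1\big\{\mathbb U_n1_{T>\lambda_n}+\Delta(\mathbb V_n,\gamma)1_{T\le\lambda_n}\big\}.\tag{3}$$
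The bounds are $\mathcal U(c)=\sup_{\gamma\in\mathbb R^d}\mathcal B_n(\gamma)$ and $\mathcal L(c)=\inf_{\gamma\in\mathbb R^d}\mathcal B_n(\gamma)$. By (2),
$$\mathcal L(c)\le c^\top\sqrt n(\check\beta_1-\bar\beta_1)=\mathcal B_n(\sqrt n\,\bar\theta)\le\mathcal U(c).\tag{4}$$
The statistics may be defined arbitrarily when one of the matrices involved is singular. The proof shows that this has probability tending to zero.

In the bootstrap setting the bounds are written $\mathcal U^{(b)}(c)$ and $\mathcal L^{(b)}(c)$. Fix $\alpha\in(0,1)$. Conditionally on the data, let $\hat u$ be the $1-\alpha/2$ quantile of $\mathcal U^{(b)}(c)$, and let $\hat l$ be the $\alpha/2$ quantile of $\mathcal L^{(b)}(c)$. The ACI is
$$\big[c^\top\hat\beta_1-\hat u/\sqrt n,\ \ c^\top\hat\beta_1-\hat l/\sqrt n\big].$$

### 3.2 Theoretical results

The remaining assumptions concern the local alternatives and the threshold.

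**(A3)** The distributions $P_n$ satisfy:

- (i) $\int[\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12v\,dP^{1/2}]^2\to0$ for some measurable $v$;
- (ii) $\sqrt n\{\theta(P_n)-\theta^*\}\to s\in\mathbb R^d$;
- (iii) $P_n\|H_2\|^2\|B_1\|^2$ and $P_nY_2^2\|B_2\|^2$ are bounded;
- (iv) $P_n\|g\|^2$ is bounded, and $\Sigma_t(P_n)\to\Sigma_t$ for $t=1,2$.

**(A4)** The threshold, which may depend on the data, satisfies $\lambda_n\to\infty$ and $\lambda_n/n\to0$ almost surely under $P$.

Condition (iv) is implicit in LLQPM and is discussed in Section 3.3.

To describe the limits, take $z=(z_1,z_2)$ partitioned like $g$. Define linear maps $a$, $V$ and $S$ by
$$(a(z),V(z))=\Sigma_2^{-1}z_2,\qquad S(z)=\Sigma_1^{-1}\{z_1+(PB_1H_{2,0}^\top)a(z)\},$$
where $V(z)\in\mathbb R^d$. Set
$$\Psi(z,\gamma)=c^\top S(z)+c^\top\Sigma_1^{-1}PB_1\big\{H^\top V(z)1_{H^\top\theta^*>0}+\Delta(V(z),\gamma)1_{H^\top\theta^*=0}\big\},\tag{5}$$
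$$\Phi(z)=\Big(\sup_\gamma\Psi(z,\gamma),\ \inf_\gamma\Psi(z,\gamma)\Big).$$
Let $\mathbb Z\sim N(0,\Gamma)$. Then $S(\mathbb Z)$ and $V(\mathbb Z)$ are the jointly normal vectors that LLQPM call $\mathbb S_\infty$ and $\mathbb V_\infty$.

**Theorem 3.1** (LLQPM, Theorem 4.1). *Assume (A1), (A2) and (A4).*

1. *Under $P$, $c^\top\sqrt n(\hat\beta_1-\beta_1^*)\rightsquigarrow\Psi(\mathbb Z,0)$.*
2. *Under $P_n$ satisfying (A3), $c^\top\sqrt n\{\hat\beta_1-\beta_1(P_n)\}\rightsquigarrow\Psi(\mathbb Z,s)$.*
3. *In both cases $(\mathcal U(c),\mathcal L(c))\rightsquigarrow\Phi(\mathbb Z)$, jointly with the convergence above.*

Thus the local parameter $s$ can affect the limit of the error, but not that of the bounds. For the next result, let $\mathbb E_M$ denote expectation over the resampling given the data. Let $BL_1$ be the set of $1$-Lipschitz functions from $\mathbb R^2$ to $[-1,1]$.

**Theorem 3.2** (LLQPM, Theorem 4.2). *Assume (A1), (A2) and (A4). Then, in probability under $P$,*
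$$\sup_{\varphi\in BL_1}\Big|\mathbb E\,\varphi\big(\mathcal U(c),\mathcal L(c)\big)-\mathbb E_M\,\varphi\big(\mathcal U^{(b)}(c),\mathcal L^{(b)}(c)\big)\Big|\to0 .$$

**Corollary 3.3** (LLQPM, Corollary 4.3, with its local version). *Assume (A1), (A2) and (A4). Under $P$, the ACI contains $c^\top\beta_1^*$ with probability at least $1-\alpha+o(1)$. If $c\ne0$ and $P(H^\top\theta^*=0)=0$, this probability tends to $1-\alpha$. Both statements also hold for $c^\top\beta_1(P_n)$ under $P_n$ satisfying (A3).*

The probability in the corollary is taken over the data, since the data determine the interval.

### 3.3 The moment condition on local alternatives

LLQPM list only (i)–(iii) in (A3). However, the proof of their Lemma B.5 takes the boundedness of the fourth moments of $B_2$ under $P_n$ from (A3), and they later apply the same argument to $B_1$. In the setting of their theorem, where $Y_1\equiv0$, these fourth moment bounds together with (i) and (iii) imply (iv). So (iv) asks no more than the original proof uses. It plays no part in any statement under $P$.

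A toy example shows that the local statements are false under (i)–(iii) alone. Let $A_1,A_2$ be uniform on $\{0,1\}$ and $\xi,\epsilon$ uniform on $\{-1,1\}$, all independent. Put
$$X=2A_1-1+\xi,\quad Y_1=0,\quad Y_2=X+\epsilon,\quad H_{1,0}=H_{1,1}=H=1,\quad H_{2,0}=(1,X).$$
Then $\beta_2^*=(0,1,0)$, $\beta_1^*=(-1,2)$ and $g=(B_1\xi,B_2\epsilon)$. Hence $\Gamma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, and (A1) and (A2) hold.

Obtain $P_n$ by replacing $(X,Y_2)$ with $(nX,0)$, independently with probability $n^{-2}$. Since $\int(dP_n^{1/2}-dP^{1/2})^2\le2n^{-2}$, condition (i) holds with $v=0$. Condition (iii) holds because $P_nX^2\le4$ and $Y_2$ vanishes on the modified trajectories. Direct calculation gives
$$\beta_2(P_n)=(0,b_n,0),\qquad \beta_1(P_n)=b_n(1+n^{-1}-n^{-2})\beta_1^*,\qquad b_n=\frac{1-n^{-2}}{2-n^{-2}}.$$
So (ii) holds with $s=0$, while $\beta_1(P_n)\to\beta_1^*/2$. With probability at least $1-1/n$ no trajectory in the sample is modified, and therefore $\hat\beta_1\to\beta_1^*$ in probability. For $c=(0,1)$ the error in part 2 of Theorem 3.1 tends to $+\infty$, and by (4) so does $\mathcal U(c)$.

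## 4 Summary and open problems

The validity of the ACI follows from the expansion
$$\sup_\gamma\big|\mathcal B_n(\gamma)-\Psi\big(\sqrt n(\mu_n-\nu_n)g,\gamma\big)\big|=o_P(1),$$
in which $g$ and $\Psi$ are the same in all three settings. No Donsker theorem is needed because $\Delta(x,\gamma)$ is bounded uniformly in $\gamma$. The nonsmooth terms are therefore ordinary averages of integrable functions, and a law of large numbers suffices for them.

Like the original result, ours concerns a fixed $P$ and sequences contiguous to it. We do not address coverage that is uniform over a nonshrinking class of distributions. That would require control of treatment effects near the pretest threshold, which the wedge argument does not provide.

## A Appendix: Proofs

Assume (A1), (A2) and (A4) throughout, and (A3) in the local setting. The symbols $o_P$ and $O_P$ refer to the law in force. In the bootstrap setting this is the **joint** law of the data and the resample. Outer probability is understood for suprema not known to be measurable. Matrices carry the spectral norm.

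Beyond the basic limit theorems, we cite two standard facts about the mean of a vector $g$ with $Pg=0$ and finite covariance $\Gamma$.

- **Bootstrap central limit theorem.** For almost every data sequence, the conditional law of $\sqrt n(\mathbb P_n^{(b)}-\mathbb P_n)g$ converges to $N(0,\Gamma)$ (Bickel and Freedman, 1981, Section 2).
- **Le Cam's lemmas.** Under (A3)(i), $Pv^2<\infty$, the product laws $P_n^n$ are contiguous to $P^n$, and $\sqrt n\,\mathbb P_ng\rightsquigarrow N(Pvg,\Gamma)$ under $P_n$ (van der Vaart and Wellner, 1996, Section 3.10).

### A.1 Results for averages

Put $\mathbb Z_n=\sqrt n(\mu_n-\nu_n)g$. The first lemma collects everything that the expansion needs from the three settings.

**Lemma A.1.** *In each setting the following hold, with the limits in (a) and (b) in probability.*

- *(a) $\mu_nf\to Pf$ for every $P$-integrable $f$. Also $\lambda_n\to\infty$ and $\lambda_n/n\to0$.*
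- *(b) $\nu_nf\to Pf$ whenever $|f|\le\|B_1\|\,\|H_2\|$. Also $\Sigma_t(\nu_n)\to\Sigma_t$.*
- *(c) $\sqrt n\,\mu_ng$ and $\sqrt n\,\nu_ng$ are $O_P(1)$, and $\mathbb Z_n\rightsquigarrow\mathbb Z$.*

*Proof.* In the fixed setting these are (A4), the law of large numbers and the central limit theorem.

In the bootstrap setting, $\mathbb E\{(\mathbb P_n^{(b)}-\mathbb P_n)f\}^2\le\|f\|_\infty^2/n$, which gives (a) for bounded $f$. Truncation extends this to integrable $f$, because $\mathbb E\,\mathbb P_n^{(b)}|f|=P|f|$. The rest follows from the fixed setting and the bootstrap central limit theorem.

In the local setting, (a) follows by contiguity. Let $p_n$ and $p$ be densities with respect to a common measure, and suppose that $Pf^2<\infty$ and $P_nf^2$ is bounded. Then
$$\sqrt n(P_n-P)f=\int\sqrt n(\sqrt{p_n}-\sqrt p)\cdot f(\sqrt{p_n}+\sqrt p)\longrightarrow Pvf .$$
Indeed, the first factor converges in $L_2$ to $v\sqrt p/2$. The second is bounded in $L_2$ and converges in $L_2$ to $2f\sqrt p$ on each set $\{|f|\le K\}$, so it converges weakly. With (A3)(iii) and (iv), this gives (b) and $\sqrt nP_ng\to Pvg$. Le Cam's lemmas now give (c). ∎

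For $u\in\mathbb R^d$ and $\delta>0$, define the wedge and its weight by
$$D(u,\delta)=\{0<|H^\top u|\le\delta\|H\|\},\qquad m(u,\delta)=P\|B_1\|\,\|H\|1_{D(u,\delta)}.$$
For every $u$, dominated convergence gives
$$m(u,\delta)\to0\quad\text{as }\delta\downarrow0.\tag{6}$$

**Lemma A.2.** *Let $\rho_n$ be $\mu_n$ or $\nu_n$, and let $E$ be a linear subspace of $\mathbb R^d$. There are $\varepsilon_n(E)=o_P(1)$ such that*
$$\|(\rho_n-P)B_1\Delta(x,\gamma)1_{H\in E}\|\le\varepsilon_n(E)\,\|x\|\qquad\text{for all }x,\gamma\in\mathbb R^d.$$

*Proof.* Put $W=B_1H^\top$. Since
$$B_1\Delta(x,\gamma)=\int_0^1Wx\,1_{H^\top(\gamma+tx)>0}\,dt,$$
the inequality holds with
$$\varepsilon_n(E)=\sup_\gamma\|(\rho_n-P)W1_{H\in E,\,H^\top\gamma>0}\|.$$
We show that this is $o_P(1)$ by induction on $\dim E$. It vanishes for $E=\{0\}$. For other $E$, only the direction of the projection of $\gamma$ onto $E$ matters, so we may restrict $\gamma$ to the unit sphere of $E$.

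Fix $\eta>0$. For each $u$ on that sphere, use (6) to choose $\delta_u>0$ with $m(u,\delta_u)<\eta$. If $\|\gamma-u\|<\delta_u$, then outside $D(u,\delta_u)$ either $H^\top u=0$ or $H^\top\gamma$ has the sign of $H^\top u$. Hence, outside the wedge,
$$1_{H\in E,\,H^\top\gamma>0}=1_{H\in E,\,H^\top u>0}+1_{H\in E\cap u^\perp,\,H^\top\gamma>0}.$$
Inside the wedge the two sides differ by at most one. The supremum over these $\gamma$ is therefore at most
$$\|(\rho_n-P)W1_{H\in E,\,H^\top u>0}\|+\varepsilon_n(E\cap u^\perp)+(\rho_n+P)\|W\|1_{D(u,\delta_u)}.$$
By Lemma A.1 and the induction hypothesis, this is at most $2\eta+o_P(1)$. Finitely many of the balls $\|\gamma-u\|<\delta_u$ cover the sphere, and $\eta$ is arbitrary. ∎

### A.2 An expansion of the first stage error and its bounds

**Theorem A.3.** *In each setting, $\sup_\gamma|\mathcal B_n(\gamma)-\Psi(\mathbb Z_n,\gamma)|=o_P(1)$.*

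*Proof. Step 1: the smooth terms.* Let $\rho_n$ be $\mu_n$ or $\nu_n$, and write $(a_n,x_n)=\sqrt n\{\beta_2(\rho_n)-\beta_2^*\}$ with $x_n\in\mathbb R^d$. The definitions in Section 2.1 give the exact identities
$$(a_n,x_n)=\Sigma_2(\rho_n)^{-1}\sqrt n\,\rho_ng_2,$$
$$\sqrt n\{\beta_1(\rho_n)-\beta_1^*\}=\Sigma_1(\rho_n)^{-1}\Big[\sqrt n\,\rho_ng_1+\rho_nB_1\{H_{2,0}^\top a_n+\Delta(x_n,\sqrt n\,\theta^*)\}\Big].$$
By Lemma A.1, $(a_n,x_n)=O_P(1)$. That is,
$$\check\beta_2-\beta_2^*=O_P(n^{-1/2}),\qquad\bar\beta_2-\beta_2^*=O_P(n^{-1/2}).\tag{7}$$
By (1), the square bracket is also $O_P(1)$. Lemmas A.1 and A.2 therefore let us replace $\Sigma_t(\rho_n)$ by $\Sigma_t$, and $\rho_nB_1\{\cdots\}$ by $PB_1\{\cdots\}$, with error $o_P(1)$.

Now subtract the identities for $\nu_n$ from those for $\mu_n$. The two $\Delta$ terms differ by exactly $\mathbb U_n$, so
$$\sqrt n(\check\beta_2-\bar\beta_2)=(a(\mathbb Z_n),V(\mathbb Z_n))+o_P(1),\qquad \sqrt n(\check\beta_1-\bar\beta_1)=S(\mathbb Z_n)+\Sigma_1^{-1}PB_1\mathbb U_n+o_P(1).$$
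Since $\mathbb U_n=\Delta(\mathbb V_n,\sqrt n\,\bar\theta)$, the same lemmas give $\check\Sigma_1^{-1}\mu_nB_1\mathbb U_n=\Sigma_1^{-1}PB_1\mathbb U_n+o_P(1)$. Comparison with (2) yields
$$\mathbb S_n=S(\mathbb Z_n)+o_P(1),\qquad\mathbb V_n=V(\mathbb Z_n)+o_P(1).\tag{8}$$

*Step 2: the sandwich estimator.* The measure $\mu_n$ is an average of $n$ point masses, so $n^{-1}\mu_nf^2\le(\mu_nf)^2$ for $f\ge0$. Thus for every $K$,
$$n^{-1}\mu_n\|B_2\|^4\le K^4/n+\big(\mu_n\|B_2\|^21_{\|B_2\|>K}\big)^2 .$$
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side is $o_P(1)$. By (7),
$$\mu_n\|\check g_2-g_2\|^2\le\|\check\beta_2-\beta_2^*\|^2\,\mu_n\|B_2\|^4=o_P(1).$$
Lemma A.1(a) and the Cauchy–Schwarz inequality give $\mu_n\check g_2\check g_2^\top=Pg_2g_2^\top+o_P(1)$. By (A2), $\check\Omega$ converges in probability to a positive definite matrix.

*Step 3: the pretest.* Fix $\delta>0$. By (7), Step 2 and Lemma A.1(a), with probability tending to one both $\check\theta$ and $\bar\theta$ lie within $\delta/2$ of $\theta^*$, and
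$$n\|\check\theta-\theta^*\|^2\,\|\check\Omega^{-1}\|\le\lambda_n<\frac{n\delta^2}{4\|\check\Omega\|}.$$
On this event, every trajectory outside $D(\theta^*,\delta)$ falls into one of two cases.

- If $H^\top\theta^*=0$, the left inequality gives $T\le\lambda_n$.
- If $|H^\top\theta^*|>\delta\|H\|$, then $|H^\top\check\theta|>\delta\|H\|/2$, and the right inequality gives $T>\lambda_n$. Moreover, $H^\top\check\theta$ and $H^\top\bar\theta$ both have the sign of $H^\top\theta^*$, so $\mathbb U_n=H^\top\mathbb V_n1_{H^\top\theta^*>0}$.

Outside the wedge, the expression in braces in (3) therefore equals
$$J_n(\gamma)=H^\top\mathbb V_n1_{H^\top\theta^*>0}+\Delta(\mathbb V_n,\gamma)1_{H^\top\theta^*=0}$$
for every $\gamma$. Inside the wedge, both expressions are at most $\|H\|\,\|\mathbb V_n\|$ in absolute value, by (1). Substituting $J_n(\gamma)$ into (3) thus changes $\mathcal B_n(\gamma)$, uniformly in $\gamma$, by at most
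$$2\|\check\Sigma_1^{-1}c\|\,\|\mathbb V_n\|\,\{m(\theta^*,\delta)+o_P(1)\}.$$
The factor in front is $O_P(1)$ and does not depend on $\delta$. Since $\delta$ is arbitrary, (6) gives
$$\sup_\gamma\big|\mathcal B_n(\gamma)-c^\top\mathbb S_n-c^\top\check\Sigma_1^{-1}\mu_nB_1J_n(\gamma)\big|=o_P(1).$$

In this display replace $\mu_n$ by $P$, using Lemma A.1(a) for the first term of $J_n$ and Lemma A.2 with $E=\{\theta^*\}^\perp$ for the second. Then replace $(\check\Sigma_1,\mathbb S_n,\mathbb V_n)$ by $(\Sigma_1,S(\mathbb Z_n),V(\mathbb Z_n))$, using (1) and (8). Each error is $o_P(1)$ uniformly in $\gamma$, and the resulting expression is $\Psi(\mathbb Z_n,\gamma)$. ∎

### A.3 Proofs of the results in Section 3

By (1), $\Psi$ is Lipschitz in $(z,\gamma)$, and it is bounded in $\gamma$ for each $z$. Hence $\Phi$ is finite and Lipschitz. Theorem A.3 gives, in each setting,
$$\Big(\sup_\gamma\mathcal B_n(\gamma),\ \inf_\gamma\mathcal B_n(\gamma)\Big)=\Phi(\mathbb Z_n)+r_n,\qquad r_n=o_P(1).\tag{9}$$

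*Proof of Theorem 3.1.* Put $s=0$ in the fixed setting. In (5), $\gamma$ enters only through $H^\top\gamma$ on the set $\{H^\top\theta^*=0\}$. So $\Psi$ is unchanged when $\sqrt n\,\theta^*$ is subtracted from $\gamma$. By (4), Theorem A.3 and (A3)(ii),
$$c^\top\sqrt n(\hat\beta_1-\bar\beta_1)=\Psi\big(\mathbb Z_n,\sqrt n(\bar\theta-\theta^*)\big)+o_P(1)=\Psi(\mathbb Z_n,s)+o_P(1).$$
Since $\mathbb Z_n\rightsquigarrow\mathbb Z$, all three parts follow from this display, (9) and the continuous mapping theorem. ∎

*Proof of Theorem 3.2.* Apply (9) in the bootstrap setting. The bounded Lipschitz distance between the conditional law of $(\mathcal U^{(b)}(c),\mathcal L^{(b)}(c))$ and the law of $\Phi(\mathbb Z)$ is at most
$$\mathbb E_M\min(2,\|r_n\|)+\sup_{\varphi\in BL_1}\big|\mathbb E_M\varphi(\Phi(\mathbb Z_n))-\mathbb E\varphi(\Phi(\mathbb Z))\big|.$$
The first term has expectation tending to zero. The second tends to zero almost surely by the bootstrap central limit theorem, because $\Phi$ is continuous and this distance metrizes weak convergence on $\mathbb R^2$. By Theorem 3.1, the law of $(\mathcal U(c),\mathcal L(c))$ has the same limit. ∎

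*Proof of Corollary 3.3.* The case $c=0$ is trivial, so let $c\ne0$. The linear map $z\mapsto(S(z),V(z))$ is onto and $\Gamma$ is positive definite. Hence $c^\top S(\mathbb Z)$ is a nondegenerate normal variable given $V(\mathbb Z)$. Each coordinate of $\Phi(\mathbb Z)$ is $c^\top S(\mathbb Z)$ plus a function of $V(\mathbb Z)$, so its distribution function is continuous and strictly increasing.

Let $u$ be the $1-\alpha/2$ quantile of the first coordinate and $l$ the $\alpha/2$ quantile of the second. Theorems 3.1 and 3.2 imply that $(\hat u,\hat l)\to(u,l)$ in probability under $P$. By contiguity, the same holds under $P_n$.

By (4), the ACI can miss its target only if $\mathcal U(c)>\hat u$ or $\mathcal L(c)<\hat l$. By Theorem 3.1, each of these events has probability tending to $\alpha/2$. This proves the inequality.

If $P(H^\top\theta^*=0)=0$, then $\Psi$ does not depend on $\gamma$. The error and both bounds then have the same continuous limit law, which gives mass $1-\alpha$ to $[l,u]$. The coverage therefore tends to $1-\alpha$. ∎
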